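# Learning Sharp Bounds On Probabilities Of Causation From Many Trials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Probabilities of Causation are usually only partially identified. Their bounds can be tightened by merging trials that test different treatments on the same outcome (the causal marginal problem), but existing results treat the distribution of every trial as known. We determine how much data is needed when it is not. As the number $d$ of external trials grows, the sharp bounds on all counterfactual probabilities of a target treatment can be estimated uniformly consistently if and only if the number of patients per trial grows faster than $\sqrt d$. For a binary outcome, the minimax sample size for error $\varepsilon$ is $\Theta(\sqrt d/\varepsilon^2)+(1/\varepsilon)^{\Theta(\log\log(1/\varepsilon))}$, and we find the corresponding expression for every finite outcome. At fixed accuracy, our estimator runs in time linear in the data. It succeeds even when no trial is large enough to detect its own effect. Trials with continuous doses and monotone responses behave differently: two external trials can be merged using polynomially many patients, while for three no sample size suffices.

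## 1 Introduction

Probabilities of Causation describe whether a treatment made the difference for an individual [16]. A randomised trial generally does not *point identify* them, and one settles for bounds [22]. Gresele et al. [9] observed that a trial of a different treatment can falsify counterfactual models of the first. Sani, Mastakouri and Janzing [19] turned this into symbolic bounds for one external trial with degenerate conditionals, and Sani and Mastakouri [18] removed the degeneracy. For many treatments, [19] proposes information inequalities, because the exact constraints become unwieldy, and notes that these inequalities are not tight.

The promise of this programme is that counterfactual knowledge accumulates as trials accumulate. Two obstacles stand in the way. The exact linear program has doubly exponentially many variables, and even deciding whether the marginals are compatible is #P-hard [8]. Moreover, each trial brings its own sampling error. Finite samples are raised as a remaining issue in [18]. The sample size analyses in [2, 14] concern a fixed number of probabilities entering an explicit formula, and do not cover a growing collection of trials.

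We show that the sharp bounds can nevertheless be learned efficiently, and we determine the number of patients required. The main tool is a stability theorem with two tolerances. A Structural Causal Model (SCM) with slightly wrong marginals can be corrected with little change to its counterfactuals. The error in each trial must be very small, but the error accumulated over all trials may be much larger.

The closest technical work lies outside causal inference. Chow [3] showed that a threshold function is determined by its marginals, and [15, 4] made this robust, with precision $\exp(-O(\log^3(1/\varepsilon)))$ in [4]. Those results concern a deterministic binary outcome, uniform binary inputs and one tolerance. We need stability at every SCM and with two tolerances, and we prove it directly. Our proof borrows from inverse Littlewood–Offord theory [17, 21] and from the use of Cramer's rule and Gaussian tails for threshold functions [20]. Our lower bounds use Håstad's function [10], as [4] does. That $\sqrt d$ samples suffice to estimate explained variance is known [5, 13], as is the random-sign method for lower bounds [11]. The new step is to show that such quadratic summaries, together with a few strong trials, control the entire set of counterfactual models, without any parametric assumption.

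Section 2 fixes notation and Section 3 states the main theorem. Sections 4 and 5 present the stability theorem and the estimator. Section 6 treats continuous doses, and Section 7 concludes. The proofs are collected in the Appendix.

## 2 Preliminaries

We use the collider model of [9, 19] with a target treatment $V_0=X$ and external treatments $V_i=Y_i$, $1\le i\le d$. The treatments are independent and their distribution, the *design*, is known. Except in Section 6, every arm has probability at least $\alpha\in(0,1/2]$. The outcome $Z=f(X,Y,N_Z)$ takes values in $[k]=\{1,\dots,k\}$, where $k\ge2$ and $N_Z$ is independent of $V$.

The response function [1] of $X$ is $R=f(\cdot,Y,N_Z)$, so that $R(x)=Z_x$. Every conditional law of $R$ given $Y$ arises from some SCM. A *query* is a function $q$ from response functions to $[0,1]$, and its value is $\mathbb E\,q(R)$. The Probability of Necessity and Sufficiency is the query
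$$\mathrm{PNS}=\mathbb P(Z_x=1,\ Z_{x'}\ne1).$$

The *kernel* of an SCM is $g(v)=\mathbb P(Z=\cdot\mid V=v)\in\mathbb R^k$. We write $e_z$ for the basis vectors of $\mathbb R^k$ and $\|f\|^2=\mathbb E|f(V)|^2$. Matrices carry the Frobenius norm. A function is *additive* if it is a sum of functions of single treatments. The orthogonal projection onto additive functions is the orthogonal sum $\Pi=\sum_{i=0}^d\Pi_i$, where
$$\Pi_0f=\mathbb E[f\mid X],\qquad \Pi_if=\mathbb E[f\mid Y_i]-\mathbb Ef\quad(i\ge1).$$
The marginals $\mathbb P(V_i,Z)$ carry the same information as $m=\Pi g$. We write $m_i=\Pi_ig$ and note that $\sum_i\|m_i\|^2\le1$.

The *sharp upper bound* $U_q(m)$ is the maximum of $\mathbb E\,q(R)$ over SCMs with marginals $m$. Sharp lower bounds are obtained from $1-q$.

**Definition 1 (minimax sample size).** Suppose we observe $n$ independent draws from each of the $d+1$ marginals. Then $n^*(d,\varepsilon)$ is the least $n$ such that, for every design, some estimator satisfies $\sup_q|\hat U_q-U_q(m)|\le\varepsilon$ with probability at least $2/3$ under every SCM.

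Throughout, $L=\log(1/\varepsilon)$. Positive constants $c,C$ and implied constants depend only on $k$ and $\alpha$, and $\varepsilon$ is sufficiently small in terms of these.

## 3 The Sample Size Needed To Merge Trials

The following example shows what is at stake.

**Example 1 (majority).** Let all treatments be fair signs, let $d$ be odd, and let $Z$ be the majority of $Y_1,\dots,Y_d$. The target trial alone gives $\mathrm{PNS}\in[0,1/2]$. Combining $\sum_iI(Y_i:Z)\le I(R:Z)$ with Lemma 4 of [19] gives, for large $d$, only $\mathrm{PNS}\le\frac12(1-\frac1{\pi\ln2})+o(1)\approx0.27$. The sharp bound is $\mathrm{PNS}=0$, by Lemma 3 below. However, each external effect has size of order $d^{-1/2}$, so a trial needs order $d$ patients to detect it.

Our main result shows that far fewer patients suffice, for every SCM.

**Theorem 1.** *For $d\ge L^2$,*
$$n^*(d,\varepsilon)=\sqrt d\,\exp\!\Big(\Theta\big(L(\log L)^{k-2}\big)\Big)+\exp\!\Big(\Theta\big(L(\log L)^{k-1}\big)\Big).$$
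*For a binary outcome, more precisely,*
$$n^*(d,\varepsilon)=\Theta\!\left(\frac{\sqrt d}{\varepsilon^2}\right)+(1/\varepsilon)^{\Theta(\log\log(1/\varepsilon))}.$$
*The upper bounds hold for all $d\ge1$. For a given query, the estimate can be computed by a randomised algorithm in $O(nd)+\exp(O(L(\log L)^{k-1}))$ arithmetic operations. The lower bounds hold already for PNS alone, with balanced two-arm trials.*

In particular, as $d\to\infty$, uniformly consistent estimation is possible exactly when $n/\sqrt d\to\infty$. The proof is in Appendices E and F.

## 4 Stability Of The Causal Marginal Problem

We first reduce counterfactual stability to a question about kernels.

**Lemma 1 (from kernels to counterfactuals).** *Given an SCM with kernel $g$ and any kernel $g''$, there is an SCM with kernel $g''$ in which the value of every query differs by at most $\mathbb E|g-g''|_1/(2\alpha)$.*

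Put $\kappa_j=\exp(-C_*L(\log L)^j)$, where $C_*$ is a sufficiently large constant.

**Theorem 2.** *Let $m$ and $m'$ be the marginals of SCMs $\mathcal M$ and $\mathcal M'$ with the same design. Suppose that*
$$\max_i\|m_i-m_i'\|\le\kappa_{k-1}\qquad\text{and}\qquad\|m-m'\|\le\kappa_{k-2}.$$
*Then some SCM with marginals exactly $m'$ agrees with $\mathcal M$ on every query to within $\varepsilon$.*

Neither tolerance depends on $d$. For a binary outcome, the second is polynomial in $\varepsilon$. The two constructions in Appendix F show that each tolerance is optimal up to the value of $C_*$, and they account for the two terms of Theorem 1. Theorem 2 is proved in Appendices B and C.

## 5 Estimating The Bounds

The estimator keeps the strong trials and replaces all other treatments by one Gaussian vector.

Let $H\ni0$ be a set of trials, and let $m_H=\sum_{i\in H}m_i$. Consider SCMs whose treatments are $V_H=(X,Y_H)$ and an independent centred vector $\xi$ with identity covariance. Such an SCM is described by the law $\nu$ of $R$ given $(Y_H,\xi)$. It has marginals $m_H(\nu)$ and a moment matrix $M(\nu)=\mathbb E[e_Z\xi^\top]$. Define
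$$P_\xi(m_H,M)=\max_\nu\left\{\mathbb E_\nu q(R)-\frac{\|m_H(\nu)-m_H\|^2}{2\lambda}-\frac{\|M(\nu)-M\|^2}{2\mu}\right\}.\tag{1}$$
This is defined even for incompatible inputs. We write $P_G$ when $\xi$ is standard Gaussian.

**Lemma 2 (weak trials act through one covariance matrix).** *Let $0<\lambda\le\mu$ with $2\lambda\le\kappa_{k-1}^2$ and $2\mu\le\kappa_{k-2}^2$, and let $\tau\le(\varepsilon\lambda)^3$. Let $m$ be the marginals of an SCM with $\|m_i\|\le\tau$ for all $i\notin H$. Put $\Sigma=\sum_{i\notin H}\mathbb E[m_im_i^\top]$. Then, for every query,*
$$|P_G(m_H,\Sigma^{1/2})-U_q(m)|\le C\varepsilon.$$

This leads to the following procedure.

1. Split every trial into three parts. Use the first to select the trials whose estimated $\|m_i\|$ exceeds $\tau/2$. These and the target trial form $H$.
2. Estimate $m_H$ from the second part. Estimate $\Sigma$ by multiplying the independent estimates from the second and third parts.
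3. Return $P_G(\hat m_H,\hat\Sigma^{1/2})$.

The last step is a convex problem whose size does not depend on $d$. For a binary outcome, we shrink $\hat\Sigma$ slightly to obtain the exact power of $\varepsilon$.

## 6 Trials With Continuous Doses

One might expect the lower bound on arm probabilities to matter only for estimating each marginal. The next result shows otherwise. Let $X$ be a fair coin, let $Z$ be binary, and let the doses $Y_i$ be uniform on $[-1,1]$. Assume that every curve $y\mapsto\mathbb P(Z=1\mid Y_i=y)$ is nondecreasing. Each marginal can then be estimated in total variation at a polynomial rate.

**Theorem 3.** *In this model, for $d\le2$, all sharp bounds can be estimated to within $\varepsilon$ from $\mathrm{poly}(1/\varepsilon)$ patients per trial. For $d\ge3$, there is an absolute constant $\varepsilon_0>0$ such that no sample size allows the sharp upper bound on PNS to be estimated to within $\varepsilon_0$, with probability $2/3$, under every SCM.*

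The proof is in Appendix G.

## 7 Discussion

**Underpowered trials.** In Example 1, with $n$ of order $\sqrt d$, no external trial can reliably tell the sign of its own effect. Together they certify that PNS is close to zero. Restricting attention to individually significant trials would discard this evidence.

**Limitations.** As in [9, 19], the datasets are marginals of one population with independent treatments. Our rates are worst-case rates, and we have not determined the constants in the exponents. The tuning parameters are chosen for the proofs and will be conservative on typical data.

**Conclusion.** With many finite-arm trials, one need not give up sharpness to gain tractability. The sharp bounds can be estimated in linear time at any fixed accuracy, and order $\sqrt d$ patients per trial are necessary and sufficient. With continuous doses, uniform estimation fails from the third external trial onwards.

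# Appendix

## A Proof Of Lemma 1 And Two Auxiliary Lemmas

**Proof of Lemma 1.** For each $v$, use fresh noise to relabel the outcome according to a maximal coupling of $g(v)$ and $g''(v)$. The function $R$ changes with probability at most $\sum_x\frac12\mathbb E|g(x,Y)-g''(x,Y)|_1\le\mathbb E|g-g''|_1/(2\alpha)$. ∎

**Lemma 3 (two reference models).** *(a) Let $F(y)=e_{\arg\max_z\ell_z(y)}$, where $\ell$ is bounded and additive and the maximiser is almost surely unique. Every SCM with the marginals of $F$ has $\mathrm{PNS}=0$.*

*(b) Every kernel $g(y)$ that ignores $x$ is generated by an SCM with $\mathrm{PNS}=\mathbb E[g_1(1-g_1)]$.*

**Proof.** Part (a) is Chow's argument [3]. If $\Pi g=\Pi F$, the nonnegative function $\langle F-g,\ell\rangle$ has mean zero. So $g=F$ almost surely and $R$ is constant. For (b), draw the outcomes $Z_x$ independently from $g(Y)$. ∎

**Lemma 4 (least-squares correction).** *Let $g,g'$ be kernels for a finite design. Let $g''$ minimise $\|g''-g\|$ among kernels with $\Pi g''=\Pi g'$, and put $\Delta=g''-g$. There is an additive $\ell$ such that $\Delta_z(v)>0>\Delta_{z'}(v)$ implies $\ell_z(v)>\ell_{z'}(v)$.*

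**Proof.** The constraints are linear, so Lagrange multipliers exist. Thus, for some additive $\ell$, each $g''(v)$ minimises $\frac12|p-g(v)|^2-\langle\ell(v),p\rangle$ over the simplex. If $\Delta_z(v)>0$, mass can be moved from $z$ to $z'$. Optimality gives $\ell_z-\ell_{z'}\ge\Delta_z-\Delta_{z'}>0$. ∎

## B Additive Functions That Are Often Small

In this section $T$ is sufficiently large, and $K$ denotes a quantity of the form $e^{CT\log T}$, where $C$ may change between occurrences.

**Lemma 5 (integer structure).** *Let $h$ be a real additive function with $\mathbb P(|h|\le1)\ge e^{-T}/2$. Then*
$$h=t_0+\sum_{j=1}^rt_ja_j+h^\perp,$$
*where $r\le CT$, the $t_j$ are real, the $a_j$ are integer-valued additive functions, $\prod_j(1+\|a_j\|)\le K$, and $\|h^\perp\|\le K$.*

**Proof.** Fix a reference arm $0$ for each treatment and write $h=\text{const}+\sum_{i,\,a\neq0}u_{i,a}\mathbb I(V_i=a)$, with $u\in\mathbb R^D$. An additive function with coefficient vector $p$ has standard deviation at most $|p|$. If $p$ is integral, subtracting an integer makes its norm at most $|p|+1$. It therefore suffices to find nonzero $p_1,\dots,p_r\in\mathbb Z^D$ with $r\le CT$ and
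$$\big(1+\operatorname{dist}(u,\operatorname{span}\{p_j\})\big)\prod_j|p_j|\le K.\tag{2}$$
We may assume $|u|\ge1$.

*Step 1: a few coordinates approximately generate the rest.* Choose a maximal list of coordinates of $u$, from distinct treatments, whose subset sums are pairwise more than $2$ apart. Let $r_0$ be its length. For a chosen coordinate $(i,a)$, generate $V_i$ as a mixture which, with probability $2\alpha$, tosses a fair coin between arms $0$ and $a$. Given everything except these coins, at most one outcome of the coins has $|h|\le1$. Hence $e^{-T}/2\le(1-\alpha)^{r_0}$, and $r_0\le CT$.

Let $J$ contain all coordinates of the chosen treatments, so $|J|\le CT$. By maximality, every other coordinate is within $2$ of a $\{0,\pm1\}$-combination of those in $J$. Thus $|u-Au_J|_\infty\le2$ for a matrix $A$ with entries in $\{0,\pm1\}$.

*Step 2: many lattice points lie near the line through $u$.* Using $1-\cos2\pi x\ge8\operatorname{dist}(x,\mathbb Z)^2$ for each treatment gives
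$$|\mathbb Ee^{2\pi\mathrm i\theta h}|\le\exp\big(-8\alpha^2\operatorname{dist}(\theta u,\mathbb Z^D)^2\big).$$
Esseen's inequality [6] states that $\mathbb P(|h|\le1)\le C\int_{-1}^1|\mathbb Ee^{2\pi\mathrm i\theta h}|\,d\theta$. So the set of $\theta\in[-1,1]$ with $\operatorname{dist}(\theta u,\mathbb Z^D)\le C\sqrt T$ has measure at least $ce^{-T}$.

Partition this set by locating $\theta$ to within $1/16$, and each $\theta u_j$ modulo one, $j\in J$, to within $1/(8|J|+8)$. Some cell has measure at least $1/K$. Translate it by one of its points to obtain a set $\mathcal T\ni0$.

For $\theta\in\mathcal T$, round $\theta u_J$ to an integer vector and apply $A$, obtaining $p(\theta)\in\mathbb Z^D$. Then $|\theta u-p(\theta)|_\infty\le1/4$, so $p(\theta)$ is the integer point nearest to $\theta u$. By the triangle inequality,
$$|\theta u-p(\theta)|\le\rho:=C\sqrt T.$$
Each lattice point serves a set of $\theta$ of measure at most $2\rho/|u|$. There are therefore $N\ge|u|/K$ distinct points $p(\theta)$.

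*Step 3: comparing volumes.* Let $W$ be the span of these points. It lies in the range of $A$, so $r=\dim W\le CT$. If $r=0$, then $|u|\le K$ and we are done. Otherwise let $\delta$ be the covolume of $W\cap\mathbb Z^D$, and let $b=\operatorname{dist}(u,W)$.

The points include $0$. A triangulation of their convex hull that uses every point has at least $N-r\ge N/(r+1)$ simplices. So the hull has volume at least $N\delta/(r+1)!$.

On the other hand, projecting onto $W^\perp$ gives $|\theta|b\le\rho$, and hence $|\theta|\le2\rho/(1+b)$. Projecting onto $W$ then places the hull in a box with one side at most $8\rho|u|/(1+b)$ and the others $2\rho$. The two volume bounds give $(1+b)\delta\le K$. By Minkowski's second theorem, $W$ is spanned by $r$ integer vectors with $\prod_j|p_j|\le r^{r/2}\delta$. This proves (2). ∎

For a family $(\ell_z)$, write $\ell_{zz'}=\ell_z-\ell_{z'}$.

**Lemma 6 (bounded scores with the same order).** *Let $z_0\in S\subseteq[k]$, and let $(\ell_z)_{z\in S}$ be additive. Suppose the pairs with $\mathbb P(|\ell_{zz'}|\le1)\ge e^{-T}/2$ connect $S$. Then there are additive $(\ell'_z)_{z\in S}$ with $\ell'_{z_0}=0$ and $\|\ell'\|\le e^{C_0T\log T}$ such that, outside an event of probability at most $e^{-T^2}$,*
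$$\ell_{zz'}>0\quad\Longrightarrow\quad\ell'_{zz'}\ge\min(1,\ell_{zz'}).\tag{3}$$

**Proof.** Apply Lemma 5 along a spanning tree. This gives $\ell_{zz_0}=\sum_jt_{zj}a_j+h_z$, with at most $CT$ integer-valued functions $a_j$, including the constant $1$. Moreover $\prod_j(1+\|a_j\|)\le K$ and $\|h_z\|\le K$.

By Hoeffding's inequality, every additive $a$ satisfies $\mathbb P(|a|>CT\|a\|)\le e^{-2T^2}$. Discard these events for all $a_j$ and $h_z$.

Now keep the $h_z$ fixed, set $\ell'_z=\sum_jt'_{zj}a_j+h_z$ for $z\ne z_0$, and regard (3) at the remaining points as a system of linear inequalities in $t'$. It is feasible, since $t'=t$ solves it. Its matrix is integral, with at most $CT$ columns, and the entries of column $(z,j)$ are at most $CT(1+\|a_j\|)$ in absolute value. Its right-hand sides are at most $K$ in absolute value.

A feasible system has a solution obtained by setting some unknowns to zero and solving a nonsingular square subsystem with equality. In Cramer's rule for this solution, the denominator is a nonzero integer and the numerators are at most
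$$(CT)!\,K\prod_j\big(CT(1+\|a_j\|)\big)^k\le e^{CT\log T}.$$
The bound on $\|\ell'\|$ follows. ∎

## C Proof For Theorem 2

Apply Lemma 4 to the kernels of $\mathcal M$ and $\mathcal M'$, so that $\Pi\Delta=m'-m$. By Lemma 1, it suffices to show $\mathbb E|\Delta|_1\le2\alpha\varepsilon$. Suppose this fails.

Set $w_{zz'}=2\Delta_z^+\Delta_{z'}^-/|\Delta|_1$, or zero where $\Delta=0$. Then
$$\Delta=\sum_{z,z'}w_{zz'}(e_z-e_{z'}),\qquad\sum_{z,z'}w_{zz'}=\tfrac12|\Delta|_1\le1,$$
and $\ell_{zz'}>0$ wherever $w_{zz'}>0$. Call $\mathbb Ew_{zz'}$ the *mass* of the pair.

**Choosing a scale.** Let $T_0=\log(k^2/(\alpha\varepsilon))$ and $T_{j+1}=(2C_0+4)T_j\log T_j$. For large $C_*$ we have $\kappa_j\le e^{-3T_j}$ for $j\le k-1$. Let $\Gamma_j$ be the undirected graph on $[k]$ formed by the pairs of mass at least $e^{-T_j}$.

The graphs increase with $j$, and $\Gamma_0$ has an edge, hence at most $k-1$ components. So there is a first $j\le k-2$ for which $\Gamma_j$ and $\Gamma_{j+1}$ have the same components. If $j=k-2$, then $\Gamma_j$ is connected. Fix a component $S$ of $\Gamma_j$ with at least two vertices. Put $\beta=e^{-T_j}$ and $K=e^{C_0T_j\log T_j}$.

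**A test function.** For each pair in $S$ of mass at least $\beta$, take a median of $\ell_{zz'}$ under the measure $w_{zz'}\,d\mathbb P$. These medians are positive. Rescale $\ell$ so that the largest equals $1$. Each such pair then has $\mathbb P(|\ell_{zz'}|\le1)\ge\beta/2$, and one of them has $\mathbb E[w_{zz'}\mathbb I(\ell_{zz'}\ge1)]\ge\beta/2$.

Take $\ell'$ from Lemma 6, extend it by zero outside $S$, and put
$$Q=\sum_{z,z'\in S}\mathbb E\big[w_{zz'}|\ell'_{zz'}|\big].$$
By (3), $Q\ge\beta/2-e^{-T_j^2}\ge\beta/3$. For pairs within $S$, $w_{zz'}\ell'_{zz'}\ge0$ outside the exceptional event. Pairs with exactly one end in $S$ have mass below $e^{-T_{j+1}}$. By Cauchy–Schwarz,
$$\langle\Pi\Delta,\ell'\rangle=\sum_{z,z'}\mathbb E[w_{zz'}\ell'_{zz'}]\ge Q-CK\big(e^{-T_j^2/2}+e^{-T_{j+1}/2}\big)\ge Q/2.\tag{4}$$

**The case $j\le k-3$.** Here (4) gives $\|\Pi\Delta\|\ge\beta/(6K)\ge e^{-T_{j+1}}>\kappa_{k-2}$, a contradiction.

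**The case $j=k-2$.** Here $S=[k]$. Let $I=\{i\ge1:\|\Pi_i\ell'\|\le1\}$ and $\sigma^2=\sum_{i\in I}\|\Pi_i\ell'\|^2$. The trials outside $I$ contribute at most $\kappa_{k-1}(K+K^2)\le Q/4$ to (4). Hence
$$Q/4\le\sigma\|\Pi\Delta\|.\tag{5}$$

We claim that $Q\ge c\beta^2\sigma$. If $\sigma\le C/\beta$, this follows from $Q\ge\beta/3$. Otherwise, recall that $\ell'_{z_0}=0$ and $\Gamma_j$ is connected. So for some pair of mass at least $\beta$, the sum $\sum_{i\in I}\Pi_i\ell'_{zz'}$ has standard deviation at least $c\sigma$. Its terms are independent and bounded by $C$. Conditioning on the other treatments, the Berry–Esseen theorem gives
$$\mathbb P(|\ell'_{zz'}|\le t)\le C(t+1)/\sigma.$$
This is at most $\beta/2$ for $t=c\beta\sigma$, so $Q\ge t\beta/2$, as claimed.

Now (5) gives $\|\Pi\Delta\|\ge c\beta^2>\kappa_{k-2}$, again a contradiction. ∎

## D Proof Of Lemma 2

**Duality.** For an additive function $\ell$ of $V_H$ and $s\in\mathbb R^k$, put
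$$\psi_\ell(y_H,s)=\max_r\Big\{q(r)+\sum_x\mathbb P(X=x)\,\big(\ell(x,y_H)+s\big)_{r(x)}\Big\}.$$
This is convex and 1-Lipschitz in $s$. The attainable triples $(\mathbb E_\nu q,m_H(\nu),M(\nu))$ form a compact convex set. Writing each penalty in (1) as a minimum and applying the minimax theorem gives
$$P_\xi(m_H,M)=\min_{\ell,\Lambda}\Big\{\mathbb E\psi_\ell(Y_H,\Lambda\xi)-\langle\ell,m_H\rangle-\langle\Lambda,M\rangle+\tfrac\lambda2\|\ell\|^2+\tfrac\mu2\|\Lambda\|^2\Big\}.\tag{6}$$
At a saddle point, $m_H-m_H(\nu)=\lambda\ell$ and $M-M(\nu)=\mu\Lambda$.

Let the vector $\chi_i(Y_i)$ list an orthonormal basis of the centred functions of $Y_i$. Then $|\chi_i|\le\alpha^{-1/2}$ and $m_i=M_i\chi_i$, where $M_i=\mathbb E[e_Z\chi_i^\top]$. Put $\chi=(\chi_i)_{i\notin H}$ and $M=(M_i)_{i\notin H}$, so that $MM^\top=\Sigma$. The choice $\xi=\chi$ is the original model.

Both for $\xi=\chi$ and for Gaussian $\xi$, setting a block $\Lambda_i$ to zero cannot increase $\mathbb E\psi_\ell$, by Jensen's inequality. The minimiser therefore satisfies $\frac\mu2\|\Lambda_i\|^2\le\langle\Lambda_i,M_i\rangle$, and so
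$$\mu\|\Lambda_i\|\le2\|M_i\|\le2\tau.\tag{7}$$

**The penalty costs at most $\varepsilon$.** Clearly $P_\chi(m_H,M)\ge U_q(m)\ge0$. So the optimal $\nu$ has total penalty at most $1$. Its marginals have total error at most $\sqrt{2\mu}\le\kappa_{k-2}$. The error of a trial in $H$ is at most $\sqrt{2\lambda}$, and by (7) that of any other trial is at most $2\tau$. Both are at most $\kappa_{k-1}$. Theorem 2 gives $P_\chi(m_H,M)\le U_q(m)+\varepsilon$.

**Gaussian replacement.** Gaussian smoothing at scale $t$ changes $\psi_\ell$ by at most $Ct$ and bounds its third derivatives in $s$ by $C/t^2$. Replace the $\chi_i$ by Gaussians one at a time, as in Lindeberg's method. The objective in (6) changes by at most $Ct+Ct^{-2}\sum_i\|\Lambda_i\|^3$. Under (7), the sum is at most $8\tau/\mu^3\le8\varepsilon^3$. Both minimisers satisfy (7), so taking $t=\varepsilon$ gives $|P_\chi(m_H,M)-P_G(m_H,M)|\le C\varepsilon$.

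**Reduction to $k$ dimensions.** For any matrix $O$ of operator norm at most $1$,
$$P_G(m_H,M)\le P_G(m_H,MO).\tag{8}$$
Indeed, given $\Lambda$ for the right side, use $\Lambda O^\top$ for the left. The linear term is unchanged and the norm does not increase. The Gaussian covariance does not increase either, so neither does $\mathbb E\psi_\ell$. By the polar decomposition, (8) applies in both directions between $M$ and $\Sigma^{1/2}$. ∎

We also record a continuity property. Suppose $P_G(m_H,M)\ge-1/2$, and let $\eta^2=\|m_H-m_H'\|^2/(2\lambda)+\|M-M'\|^2/(2\mu)\le1/64$. Then
$$|P_G(m_H,M)-P_G(m_H',M')|\le3\eta.\tag{9}$$
To see this, note that an optimiser with value at least $-1$ has penalty at most $2$. Using it for the other input loses at most $2\sqrt2\eta+\eta^2\le3\eta$. Apply this in each direction.

## E Proof For Theorem 1: Upper Bounds

### E.1 General Outcomes

Take $\lambda=\kappa_{k-1}^2/2$, $\mu=\kappa_{k-2}^2/2$ and $\tau=(\varepsilon\lambda)^3$. Let $\hat M_i^{(a)}$ be the average of $e_Z\chi_i^\top$ over part $a$ of trial $i$. For $i=0$, include the constant function in the basis.

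Suppose $n\ge C\tau^{-2}\log(d+1)$. By Hoeffding's inequality, with probability at least $0.95$, all first-part estimates are within $\tau/4$ of their means. Then $\|m_i\|\le\tau$ outside $H$, and $|H|\le1+16/\tau^2$. Condition on such a first part.

Put $\tilde\Sigma=\sum_{i\notin H}\hat M_i^{(2)}\hat M_i^{(3)\top}$. This is unbiased for $\Sigma$, and its terms are independent with variances at most $C(\|M_i\|^2/n+1/n^2)$. Let $\hat\Sigma$ be its projection onto the positive semidefinite cone. By Chebyshev's inequality, with probability at least $0.9$,
$$\|\hat m_H-m_H\|^2\le\frac C{\tau^2n},\qquad\|\hat\Sigma-\Sigma\|\le C\Big(\frac1{\sqrt n}+\frac{\sqrt d}n\Big).\tag{10}$$
Also $\|\hat\Sigma^{1/2}-\Sigma^{1/2}\|^2\le C\|\hat\Sigma-\Sigma\|$. By Lemma 2 and (9), the error is at most $C\varepsilon$ for all queries simultaneously once
$$n\ge C\Big(\frac{\sqrt d}{\varepsilon^2\mu}+\tau^{-4}\Big).$$
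This includes the first requirement on $n$, since $\tau^{-2}\log(d+1)\le\tau^{-4}+C\sqrt d$. Rescaling $\varepsilon$ gives the general upper bound.

The statistics take $O(nd)$ operations. Problem (6) is then convex in $O(\tau^{-2})$ variables, and its minimiser has norm at most $C/\lambda$. A draw of $(Y_H,G)$ gives unbiased estimates of the objective and a subgradient, with second moments polynomial in $1/\tau$ on this ball. Projected stochastic subgradient descent, followed by Monte Carlo evaluation, finds the value to within $\varepsilon$ in $\mathrm{poly}(1/\tau)$ operations with probability $0.95$.

### E.2 Binary Outcomes

Here we identify a kernel with its first coordinate and let $G$ be a scalar standard Gaussian.

**Lemma 7 (raising the Gaussian moment).** *Let $g,g'$ be kernels on $(V_H,G)$ with $0\le s=\mathbb E[gG]<s'=\mathbb E[g'G]$. There is a kernel $g''$ with $\mathbb E[g''G]=s'$ and $\mathbb E|g-g''|\le C\sqrt{s'^2-s^2}$, whose marginals on $H$ are a convex combination of those of $g$ and $g'$.*

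**Proof.** Let $J=\varphi\circ\Phi^{-1}$, where $\varphi$ and $\Phi$ are the normal density and distribution function. Among $[0,1]$-valued functions $f(G)$ with mean $p$, the maximum of $\mathbb E[fG]$ is $J(p)$, attained by a threshold in $G$.

We have $J''=-1/J$. If $p\pm x\in[0,1]$, concavity gives $J\le2J(p)$ between these points. Hence $x^2\le2J(p)\,[2J(p)-J(p-x)-J(p+x)]$. For functions $p,x$ of $V_H$, write $\bar J(p)=\mathbb EJ(p)$. Cauchy–Schwarz gives
$$(\mathbb E|x|)^2\le2\bar J(p)\,\big[2\bar J(p)-\bar J(p-x)-\bar J(p+x)\big].\tag{11}$$

Let $p=\mathbb E[g\mid V_H]$, let $g^\circ$ be the threshold kernel with this conditional mean, and put $s^\circ=\bar J(p)$. The kernels $\min(g,g^\circ)$ and $\max(g,g^\circ)$ have conditional means $p\mp x$, where $2x=\mathbb E[|g-g^\circ|\mid V_H]$. Their Gaussian moments sum to $s+s^\circ$. So (11) gives
$$(\mathbb E|g-g^\circ|)^2\le8s^\circ(s^\circ-s).\tag{12}$$

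If $s^\circ\ge s'$, take $g''=g+\frac{s'-s}{s^\circ-s}(g^\circ-g)$. Then
$$(\mathbb E|g-g''|)^2\le8(s'-s)^2\frac{s^\circ}{s^\circ-s}\le8s'(s'-s).$$

If $s^\circ<s'$, put $p_t=(1-t)p+t\,\mathbb E[g'\mid V_H]$. Since $\bar J(p_1)\ge s'$, there is a first $t$ with $\bar J(p_t)=s'$. Let $g''$ be the threshold kernel for $p_t$. Applying (11) at $p_{t/2}$ gives
$$(\mathbb E|g^\circ-g''|)^2=(\mathbb E|p-p_t|)^2\le8s'(s'-s^\circ).$$
Combine this with (12). In both cases, conclude using $s'(s'-s)\le s'^2-s^2$. ∎

For $k=2$, the two rows of $M$ are opposite. By (8), we may use scalar $G$ and $M=(s,-s)^\top$, where $s=\sqrt{\Sigma_{11}}$. The value is nonincreasing in $s\ge0$.

Put $\lambda=\kappa_1^2/2$, $\lambda'=\varepsilon\lambda$ and $\tau=(\varepsilon\lambda')^3$. Write $P(m_H,s)$ for the Gaussian value with both penalty parameters equal to $\lambda$, and $P'(m_H,s)$ for the value with both equal to $\lambda'$. By Lemma 2, each is within $C\varepsilon$ of $U_q(m)$.

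For $n\ge C(\sqrt d/\varepsilon^2+\tau^{-4})$, (10) gives $\|\hat m_H-m_H\|\le\varepsilon\sqrt{\lambda'}$ and $|\hat\Sigma_{11}-s^2|\le\varepsilon^2$. Set $\hat s^2=(\hat\Sigma_{11}-\varepsilon^2)^+$, so that $0\le s^2-\hat s^2\le2\varepsilon^2$. Return $\hat U_q=P'(\hat m_H,\hat s)$. Monotonicity and (9) give $\hat U_q\ge U_q(m)-C\varepsilon$.

For the reverse inequality, let $\nu$ and $\nu'$ optimise $P'(\hat m_H,\hat s)$ and $P'(m_H,s)$. Their penalties are at most $2$, so their marginals and moments are within $C\sqrt{\lambda'}$ of their inputs. Reflecting $G$ if necessary makes both moments nonnegative.

If $\nu$ has the smaller moment, modify it using Lemmas 7 and 1. The squared moments differ by at most $3\varepsilon^2$, so the query changes by at most $C\varepsilon$. Otherwise keep $\nu$. In either case we obtain an SCM within $C\sqrt{\lambda'}$ of $(m_H,s)$ whose query value is at least $\hat U_q-C\varepsilon$. Its penalty in $P(m_H,s)$ is at most $C\lambda'/\lambda=C\varepsilon$. Hence $\hat U_q\le U_q(m)+C\varepsilon$. ∎

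## F Proof For Theorem 1: Lower Bounds

All treatments are now fair signs. It suffices to construct two SCMs, or mixtures of SCMs, whose sharp bounds differ by more than $2\varepsilon$ and whose samples have total variation distance below $1/3$.

### F.1 Håstad Blocks

For every large power of two $D$, Håstad [10] gives a threshold function of $D$ variables for which every integer representation has a weight of size at least $2^{cD\log D}$. Turn the threshold into an extra variable and pad with irrelevant variables. Real weights with margin one can be multiplied by $D+1$ and rounded. So for every large $D$ there is $h(y)=\operatorname{sign}(u\cdot y)$, without ties, such that
$$h(y)\,w\cdot y\ge1\text{ for all }y\quad\Longrightarrow\quad|w|\ge2^{c_0D\log D}.$$

Let $\bar y$ be the point of least norm in the convex hull of $\{h=1\}$. Then $w=\bar y/|\bar y|^2$ satisfies the premise. Hence there is a probability density $W\le2^D$ with respect to the uniform measure, supported on $\{h=1\}$, such that
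$$|\mathbb E[W(Y)Y]|\le2^{-c_0D\log D}.$$
Each set $\{h=\pm1\}$ also contains a vertex together with all its neighbours. Otherwise some $|u_i|$ would exceed the sum of the others, giving $h=\pm y_i$.

### F.2 Adding One Outcome At A Time

Take disjoint blocks of treatments indexed by $j=2,\dots,k$. Block $j$ has size $D_j$, an odd threshold function $h_j$, a density $W_j$ supported on $\{h_j=1\}$, and a weight $t_j$ with $t_jW_j\le1/(4k)$. Put $W_j^-(y)=W_j(-y)$ and $\eta_j=|\mathbb E[W_jY]|$. All blocks except possibly the last are Håstad blocks.

Let $F_1=e_1$. Let $F_j=e_j$ where $h_j=1$, and $F_j=F_{j-1}$ elsewhere. Multiplying the linear forms of the $h_j$ by rapidly increasing constants shows that Lemma 3(a) applies to $F_k$. Its sharp bound on PNS is therefore zero.

We perturb $F_k$ recursively. Set $\Delta_1=0$ and
$$\Delta_j=\mathbb I(h_j=-1)\Delta_{j-1}+\big((t_j+\rho_j)W_j-t_jW_j^-\big)(F_{j-1}-e_j).$$
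Here $\rho_2=0$. For $j\ge3$, $\rho_j$ is a scalar function of the $N_j=D_2+\dots+D_{j-1}$ earlier treatments, chosen so that
$$\Pi(\rho_jF_{j-1})=-\tfrac12\Pi\Delta_{j-1}.\tag{13}$$

Each level set of $F_{j-1}$ contains a vertex and its $N_j$ neighbours. Solving the corresponding coordinate of (13) on these affinely independent points gives
$$|\rho_j|\le CN_j2^{N_j}\|\Pi\Delta_{j-1}\|\le4^{N_j}\|\Pi\Delta_{j-1}\|.$$
Summing the coordinates of (13) shows that $\Pi\rho_j=0$.

The average of $\Delta_j$ over block $j$ is $\frac12\Delta_{j-1}+\rho_j(F_{j-1}-e_j)$, whose projection vanishes. In particular, $\mathbb E\Delta_j=0$ at every stage. The average over the earlier blocks is then $t_j(W_j-W_j^-)(\mathbb EF_{j-1}-e_j)$. Thus $\Pi\Delta_j$ involves only block $j$, and
$$\|\Pi\Delta_j\|\le3t_j\eta_j\le\eta_j.\tag{14}$$

Suppose that
$$t_j\ge4^{N_j}\eta_{j-1}\qquad(3\le j\le k),\tag{15}$$
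so that $|\rho_j|\le t_j$. Each step then moves a probability between $0$ and $1/(2k)$ away from the outcome selected by $F_j$. Hence $g=F_k+\Delta_k$ is a kernel. Where $h_2=1$ and $h_3=\dots=h_k=-1$, we have $g_1=t_2W_2\le1/2$. By Lemma 3(b), the sharp bound on PNS for $g$ is at least $2^{1-k}t_2$.

### F.3 The Term Without $d$

Use Håstad blocks throughout, with
$$D_2=\lfloor L\rfloor,\qquad D_j=\lfloor\tfrac{c_0}2D_{j-1}\log D_{j-1}\rfloor,\qquad t_j=2^{-D_j}/(4k).$$
For small $\varepsilon$, (15) holds and $2^{1-k}t_2>2\varepsilon$. Also $D_j=\Theta(L(\log L)^{j-2})$, so at most $L^2/2$ treatments are used.

By (14), the samples under $F_k$ and $g$ have total variation distance at most $CnD_k\eta_k$. Therefore $n^*\ge\exp(cL(\log L)^{k-1})$.

### F.4 The Term With $\sqrt d$

For $k\ge3$, keep the earlier blocks and the weight $t=t_k$. For $k=2$, take $t=t_2=5\varepsilon$. We prove that $n^*\ge c\sqrt d/t^2$, which gives both stated forms of this term. If $d<Ct^{-4}$, it already follows from F.3. So assume $d\ge Ct^{-4}$ and $n\le c\sqrt d/t^2$.

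Let the last block be a majority of an odd number $D\ge d/3$ of treatments. Let $W_k$ be the normalised indicator of $\{0<\sum_iy_i\le C_1t\sqrt D\}$. For a suitable $C_1$, the Berry–Esseen theorem shows that this event has probability at least $4kt$. Hence $tW_k\le1/(4k)$. By symmetry $\eta_k\le C_1t$, so $\|\Pi\Delta_k\|\le Ct^2$.

Only the trials in the last block differ between $F_k$ and $g$. In each of them, $(Y_i,Z)=(y,z)$ has probability $(p_z+yb_z)/2$ under $F_k$ and $(p_z+yb'_z)/2$ under $g$, where
$$p_z\ge2^{1-k},\qquad|b|,|b'|\le D^{-1/2},\qquad|b-b'|\le Ct^2D^{-1/2}.$$

Swap the two arms of each of these trials independently with probability $1/2$. This leaves the sharp bounds unchanged, and the trials remain independent under the resulting mixtures. Relative to $b=0$, the sample from one trial has likelihood ratio
$$\mathcal L_b=\tfrac12\prod_{a=1}^n(1+\zeta_a)+\tfrac12\prod_{a=1}^n(1-\zeta_a),\qquad\zeta_a=y_ab_{z_a}/p_{z_a}.$$
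Since $n\le cD$, we have $\mathcal L_b\ge\prod_a(1-\zeta_a^2)^{1/2}\ge1/2$. With the inner product $\sum_zb_zb'_z/p_z$, the $\chi^2$-divergence for one trial is therefore at most
$$2\,\mathbb E_0(\mathcal L_b-\mathcal L_{b'})^2=2\sum_{j\ge2\text{ even}}\binom nj\|b^{\otimes j}-b'^{\otimes j}\|^2\le\frac{Ct^4}D\sum_{j\ge2}\frac{n^jj^2}{j!}\Big(\frac CD\Big)^{j-1}\le\frac{Cn^2t^4}{D^2}.$$
Over all $D$ trials, the Kullback–Leibler divergence is at most $Cn^2t^4/D$. For small $c$, Pinsker's inequality puts the total variation distance below $1/3$. ∎

## G Proof For Theorem 3

We again identify a kernel with its first coordinate.

### G.1 Three Doses

It suffices to use $Y_1,Y_2,Y_3$. For odd $p$, let $A_p=\{y_1^p+y_2^p+y_3^p>0\}$. By Lemma 3(a), the kernel $\mathbb I_{A_p}$ has sharp bound zero. As $p\to\infty$, it converges almost everywhere to $\mathbb I_A$, where $A=\{\max_iy_i+\min_iy_i>0\}$. All these kernels have nondecreasing curves.

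Take consecutive intervals $I_0<I_1<\cdots$ in $(0,1)$ with lengths $c2^{-j/3}$. Let $u_j$ be the uniform density on $I_j$, and put $\bar u_j(y)=u_j(-y)$. Let $w$ be the sum, over the three cyclic permutations of the coordinates, of
$$u_1\otimes u_0\otimes\bar u_0+\sum_{j\ge1}2^{-j}\,u_{j+1}\otimes\bar u_j\otimes\bar u_j.$$
The terms have disjoint supports within $A$ and are uniformly bounded. With $v_j=u_j-\bar u_j$, each marginal of $\Delta(y)=w(y)-w(-y)$ equals
$$v_1+\sum_{j\ge1}2^{-j}(v_{j+1}-2v_j)=0.$$

For small $c'>0$, $g=\mathbb I_A-c'\Delta$ is thus a kernel with the marginals of $\mathbb I_A$. By Lemma 3(b), its sharp bound is at least $\mathbb E[g(1-g)]=:3\varepsilon_0>0$. For any fixed $n$, the law of the sample under $\mathbb I_{A_p}$ converges in total variation to its law under $g$. No estimator can therefore succeed on all of them.

### G.2 Two Doses

Suppose that the conditional means of $g-g'$ given $X$, given $Y_1$ and given $Y_2$ have $L^1$ norm at most $\delta$. We claim that some kernel $g''$ has the marginals of $g'$ and satisfies $\mathbb E|g-g''|\le C\delta^{1/4}$. The argument also covers $d=1$, by taking $Y_2$ constant.

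The claim suffices. Histograms estimate monotone curves to within $\delta$ in $L^1$ from $\mathrm{poly}(1/\delta)$ samples. By Lemma 1, we may then report the sharp bounds of any SCM that fits the estimates to this accuracy.

By averaging over dyadic cells and taking a weak limit, it is enough to prove the claim for finite designs. Lemma 4 gives $\Delta=g''-g$ and an additive $\ell$ with $\Delta\ell>0$ wherever $\Delta\ne0$. After a small perturbation, a rescaling and a possible swap of the arms of $X\in\{0,1\}$, we have $\ell=s-t-X$, where $s=s(Y_1)$ and $t=t(Y_2)$.

**A bounded test function.** Let $\pi$ be the average of the laws of $s$ and $t$, and let $\rho(\cdot)=\sum_{j\in\mathbb Z}\pi(\cdot+j)$ be its periodisation. Fix $N\ge1$. Let $\beta$ be the measure equal to $\theta_j\rho$ on $[j,j+1)$, where
$$\theta_j=\min\{1,\ N\pi([j-2,j+3))\}.$$
Its total mass is at most $5N$. Let $B$ and $B^\circ$ be cumulative functions of $\beta$ and $\rho$, taking the midpoint value at each atom. Then $B^\circ(u+1)=B^\circ(u)+1$. Put
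$$\ell'=B(s)-B(t)-X,\qquad\ell^\circ=B^\circ(s)-B^\circ(t+X).$$

Where $\ell\ne0$, $\ell^\circ$ has the sign of $\ell$, and $|\ell^\circ|$ is at least half the $\rho$-mass of the closed interval between $s$ and $t+X$. The law of $s$ is at most $2\rho$, so $\mathbb P(\ell\ne0,\ |\ell^\circ|\le\eta)\le C\eta$. Similarly, let $E$ be the event that the closed interval between $s$ and $t$ has $\pi$-mass below $4/N$. Then $\mathbb P(E)\le C/N$.

Outside $E$, either $\ell'=\ell^\circ$ or $|B(s)-B(t)|\ge2$. To check this, consider the cells $[j,j+1)$ that meet the interval between $s$ and $t$.

- If there are at most three, all have $\theta_j=1$, so $\ell'=\ell^\circ$.
- If there are more, and one has $\pi$-mass at least $1/N$, then two interior cells have $\theta_j=1$.
- Otherwise $\theta_j\ge N\pi([j,j+1))$ for each of them, and the sum over the interior cells is at least $4-2=2$.

Since $\beta\le\rho$, it follows that $\operatorname{sign}(\ell)\,\ell'\ge\min(1,|\ell^\circ|)$ outside $E$. On $E$ we still have $\operatorname{sign}(\ell)\,\ell'\ge-1$, because $\ell>0$ implies $\ell'\ge-1$ and $\ell<0$ implies $\ell'\le0$.

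**Conclusion.** The function $\ell'$ is additive with components bounded by $CN$. For $0<\eta\le1$ we obtain
$$CN\delta\ge\mathbb E[\Delta\ell']\ge\eta\big(\mathbb E|\Delta|-C\eta-C/N\big)-C/N.$$
Taking $N=\delta^{-1/2}$ and $\eta=\delta^{1/4}$ proves the claim. ∎

## References

1. A. Balke and J. Pearl. Counterfactual probabilities: computational methods, bounds and applications. *UAI*, 1994.
2. T. Cheng, R. Mao, J. Pearl and A. Li. General sample size analysis for probabilities of causation: a delta method approach. arXiv:2602.17070, 2026.
3. C. K. Chow. On the characterization of threshold functions. *Symposium on Switching Circuit Theory and Logical Design*, 1961.
4. A. De, I. Diakonikolas, V. Feldman and R. Servedio. Nearly optimal solutions for the Chow parameters problem and low-weight approximation of halfspaces. *J. ACM*, 2014.
5. L. Dicker. Variance estimation in high-dimensional linear models. *Biometrika*, 2014.
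6. C.-G. Esseen. On the Kolmogorov–Rogozin inequality for the concentration function. *Z. Wahrscheinlichkeitstheorie verw. Geb.*, 1966.
7. W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. II. Wiley, 1971. (Berry–Esseen theorem.)
8. P. Gopalan, N. Nisan and T. Roughgarden. Public projects, Boolean functions and the borders of Border's theorem. *EC*, 2015.
9. L. Gresele, J. von Kügelgen, J. Kübler, E. Kirschbaum, B. Schölkopf and D. Janzing. Causal inference through the structural causal marginal problem. *ICML*, 2022.
10. J. Håstad. On the size of weights for threshold gates. *SIAM J. Discrete Math.*, 1994.
11. Yu. Ingster and I. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.
12. J. W. S. Cassels. *An Introduction to the Geometry of Numbers*. Springer, 1959. (Minkowski's second theorem.)
13. W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. *NeurIPS*, 2018.
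14. A. Li, R. Mao and J. Pearl. Probabilities of causation: adequate size of experimental and observational samples. arXiv:2210.05027, 2022.
15. R. O'Donnell and R. Servedio. The Chow parameters problem. *SIAM J. Comput.*, 2011.
16. J. Pearl. *Causality*. Cambridge University Press, 2009.
17. M. Rudelson and R. Vershynin. The Littlewood–Offord problem and invertibility of random matrices. *Adv. Math.*, 2008.
18. N. Sani and A. Mastakouri. Tightening bounds on probabilities of causation by merging datasets. arXiv:2310.08406, 2023.
19. N. Sani, A. Mastakouri and D. Janzing. Bounding probabilities of causation through the causal marginal problem. arXiv:2304.02023, 2023.
20. R. Servedio. Every linear threshold function has a low-weight approximator. *Computational Complexity*, 2007.
21. T. Tao and V. Vu. Inverse Littlewood–Offord theorems and the condition number of random discrete matrices. *Ann. of Math.*, 2009.
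22. J. Tian and J. Pearl. Probabilities of causation: bounds and identification. *Ann. Math. Artif. Intell.*, 2000.
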